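# Two-Sided Bounds on the Linear Convergence Rate of the Generalized Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yin proved that the generalized alternating direction method of multipliers (ADM) for $\min f(x)+g(y)$ subject to $Ax+By=b$ converges linearly in four scenarios of strong convexity, smoothness and rank. Their proof contracts the error at every step. We show that such a contraction can understate the speed of the method by an unbounded factor, and we bound from both sides the number $T$ of iterations needed to halve the error. For every convex problem with a KKT point and solvable subproblems, and for all parameters admitted by Deng and Yin,
$$c/\sigma\le T\le C/\min\{\sigma,\ p+d\}.$$
Here $p$ and $d$ are primal and dual growth constants, $\sigma$ is the growth constant that governs averaged iterates, and $c,C$ depend only on the dual step size and on the margin in the proximal condition. The one-step argument gives $\min\{1,p,d\}$ in the last denominator. Our bound holds for the last iterate, without averaging, restarts or momentum. For the prox-linear ADM applied to $\min f(x)+g(Ax)$, we determine the worst-case order of $T$ for every matrix $A$ and all strong convexity and smoothness constants of $f$ and $g$. If $f$ is smooth and strongly convex and $A$ has full row rank, the best penalty gives $T=\Theta(\kappa_A\sqrt{\kappa_f})$, while a one-step contraction in the usual norm cannot certify less than order $\kappa_A^2$.

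**Key words.** alternating direction method of multipliers, linear convergence, last iterate, quadratic growth, worst-case complexity

## 1. Introduction

We consider the problem
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$
where $f$ and $g$ are closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. Write
$$w=(x,y),\qquad K=[A,B],\qquad F(w)=f(x)+g(y),\qquad \mathcal L(w,\lambda)=F(w)-\langle\lambda,Kw-b\rangle,$$
and let $\mathcal L_\beta(x,y,\lambda)=\mathcal L(w,\lambda)+\frac\beta2\|Kw-b\|^2$.

Our goal is to find the order of the linear rate of the generalized ADM. We prove an upper and a lower bound on its iteration count for each individual problem, and we then evaluate the bounds on the classes studied by Deng and Yin [6].

### 1.1. Background

The ADM goes back to [11, 13]. We study the following version, which is Algorithm 2 of [6].

**Algorithm 1 (Generalized ADM).** Choose $\beta,\gamma>0$, symmetric matrices $P,Q$, and $u^0=(x^0,y^0,\lambda^0)$. For $k=1,2,\dots$ compute
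$$\begin{aligned}
y^k&\in\arg\min_y\ \mathcal L_\beta(x^{k-1},y,\lambda^{k-1})+\tfrac12\|y-y^{k-1}\|_Q^2,\\
x^k&\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^{k-1})+\tfrac12\|x-x^{k-1}\|_P^2,\\
\lambda^k&=\lambda^{k-1}-\gamma\beta(Ax^k+By^k-b).
\end{aligned}$$

The classic method has $P=0$ and $Q=0$. The *prox-linear* method has $P=\alpha I-\beta A^TA$. For $B=-I$, $Q=0$ and $\gamma=1$, it is a form of the Chambolle–Pock method [2]. We set
$$\tau=\gamma\beta,\qquad \hat P=P+\beta A^TA,\qquad M=\operatorname{diag}(\hat P,Q),\qquad G=\operatorname{diag}(M,\tau^{-1}I).$$

The main result of [6] (Theorems 3.4 and 3.5) is an inequality of the type
$$(1+\delta_0)\|u^k-u^*\|_G^2\le\|u^{k-1}-u^*\|_G^2,\qquad \delta_0>0, \tag{1.2}$$
with an added residual term when $P=0$ and $\gamma\ne1$. It assumes that $f$ is strongly convex and smooth. In scenarios 1 and 2, $A$ has full row rank. In scenarios 3 and 4, $g$ is smooth. In scenarios 2 and 4, $g$ is strongly convex. Scenario 3, and scenario 1 with $Q\succ0$, also need $B$ to have full column rank.

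Later work has sharpened and extended this theorem.

*Tight rates.* For the classic method in scenario 1, Giselsson and Boyd [12] obtained a tight rate; see also [17]. With the best penalty it gives $O(\kappa_A\sqrt{\kappa_f})$ iterations per halving, where $\kappa_A$ and $\kappa_f$ are the condition numbers of $A$ and $f$. We do not improve their constant. Their analysis does not cover proximal terms, and it requires $A$ to have full row rank.

*Weaker hypotheses.* Davis and Yin [5] added further scenarios. Error bounds for the KKT system imply linear convergence [14, 20], with an iteration count in [14] that is quadratic in the error bound constant. Zamani, Abbaszadehpeivasti and de Klerk [21] characterized linear convergence of the classic method, in the presence of strong convexity, by a Polyak–Łojasiewicz inequality. Dirren et al. [7] gave contraction factors for the Chambolle–Pock method.

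*Modified methods.* Faster rates are available after changing the algorithm, by averaging and restarting [1, 9] or by acceleration [4, 15, 16]. Kovalev and Borodich [15] found optimal methods for smooth bilinearly coupled saddle-point problems. For linear programs, the unmodified primal-dual method can be quadratically slower than its restarted version [1].

The closest work to ours is that of Fercoq [9]. He introduced quadratic growth of the smoothed gap, used it to tighten the rates of the primal-dual hybrid gradient method, and showed that restarted averaging makes better use of the growth constant. We adopt his growth condition, split into a primal and a dual part. We then give conditions under which the *last* iterate is already as fast as the averages. For a quadratic consensus problem, França and Bento [10] established a related square-root speedup of the ADM by computing eigenvalues. To our knowledge, two-sided estimates of the kind below were not available for general convex objectives.

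### 1.2. Growth constants and the halving time

Let $U^*=W^*\times\Lambda^*$ be the set of KKT points and $F^*$ the optimal value. The error of $u=(w,\lambda)$ is
$$\operatorname{err}(u)=\inf_{u^*\in U^*}\|u-u^*\|_G .$$
The *halving time* $T$ is the least integer $N\ge1$ such that every run of Algorithm 1 satisfies $\operatorname{err}(u^k)\le\frac12\operatorname{err}(u^0)$ for all $k\ge N$. If there is no such integer, $T=\infty$. The tail of a run is again a run, so $T\lceil\log_2(1/\epsilon)\rceil$ iterations reduce the error by a factor $\epsilon\in(0,1)$.

For $u^*=(w^*,\lambda^*)\in U^*$ and $t>0$, define
$$\begin{aligned}
\Phi_t(w)&=\sup_\lambda\Big\{\mathcal L(w,\lambda)-\frac{t}{2\tau}\|\lambda-\lambda^*\|^2\Big\}-F^*,\\
\Psi_t(\lambda)&=F^*-\inf_w\Big\{\mathcal L(w,\lambda)+\frac t2\|w-w^*\|_M^2\Big\}.
\end{aligned}\tag{1.3}$$
The function $\Phi_t$ depends on $u^*$ only through $\lambda^*$, and $\Psi_t$ only through $w^*$. Let $p(t),d(t)\in[0,\infty]$ be the best constants such that, for all $u^*\in U^*$, $w$ and $\lambda$,
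$$\Phi_t(w)\ge\frac{p(t)}2\operatorname{dist}_M^2(w,W^*),\qquad \Psi_t(\lambda)\ge\frac{d(t)}{2\tau}\operatorname{dist}^2(\lambda,\Lambda^*). \tag{1.4}$$
Both are nonincreasing in $t$. With $\sup\emptyset=0$, put
$$\sigma=\sup\{t\in(0,1]:\ p(t)\ge t,\ d(t)\ge t\},\qquad \delta=\min\{\sigma,\ p(1)+d(1)\}. \tag{1.5}$$

### 1.3. Summary of results

Under Assumptions 1 and 2 below, Theorems 3.1 and 3.2 show that
$$\boxed{\ c/\sigma\ \le\ T\ \le\ C/\delta.\ } \tag{1.6}$$
No smoothness, strong convexity or rank condition is assumed. Whenever $p(1)+d(1)$ is at least a constant multiple of $\sigma$, (1.6) determines $T$ up to a constant factor. The upper bound cannot be improved in terms of $\sigma$ and $\delta$ (Remark 2).

The argument behind (1.2) gives the rate $\min\{1,p(1),d(1)\}$ (Proposition 3.7). That rate is never larger than $\delta$. The gain in (1.6) is that only *one* of $p(1)$ and $d(1)$ has to be large. The other variable needs only the weaker growth measured by $\sigma$.

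Now let $\nu_f,\nu_g\ge0$ be strong convexity constants, and let $L_f,L_g\in(0,\infty]$ be Lipschitz constants of the gradients. Define
$$\ell=\min\Big\{\frac{\|A^T\lambda\|^2}{L_f}+\frac{\|B^T\lambda\|^2}{L_g}:\ \lambda\in\operatorname{ran}K,\ \|\lambda\|=1\Big\}. \tag{1.7}$$
Table 1.1 lists the worst-case halving time over the class $\mathcal F$ of problems with these constants and with *fixed* matrices $A,B$. A subscript $\mathcal F$ marks worst-case quantities, which are given by the eigenvalue formulas (3.7).

**Table 1.1.** Worst-case halving times under Assumptions 1 and 2.

| setting | halving time | result |
|---|---|---|
| any $A,B,P,Q$ | $O(1/\min\{1,p_{\mathcal F}(1),\tau\ell\})$ | Corollary 3.4 |
| $P=0$, $L_g=\infty$, any $Q$ | $\Theta(1/\sigma_{\mathcal F})$ | Theorem 3.5(a) |
| $\hat P=\alpha I$, $Q=0$, $\nu_g=0$, and $Ax\in\operatorname{ran}B$ for some $x\ne0$ | $\Theta(1/\min\{1,\nu_f/\alpha,\tau\ell\})$ | Theorem 3.5(b) |
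| $\hat P=\alpha I$, $Q=0$, $B=-I$, any constants | $\Theta(1/\delta_*)$, see (3.8) | Theorem 3.6 |

The first bound is finite exactly when a uniform linear rate exists on the class. In particular, it is finite in all four scenarios of [6].

The new tool is a balance inequality (Lemma 2.3). Over a window of iterations, the mean squared primal and dual errors agree, up to the dissipation and the error of the averaged iterate. This is a discrete analogue of the virial theorem, and its use is in the spirit of hypocoercivity [19]. Its proof pairs the subgradient at one iterate with the position of another, an idea familiar from Zames–Falb multipliers [22].

### 1.4. The penalty parameter β

Suppose that $\nu_f>0$, $\ell>0$, $A\neq0$, $Q=0$ and $\|\hat P\|\le2\beta\|A\|^2$. This includes the classic method and the usual prox-linear method. Then $p_{\mathcal F}(1)\ge\nu_f/\|\hat P\|$, and the first row of Table 1.1 gives
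$$T=O\Big(1+\frac{\|A\|}{\sqrt{\nu_f\ell}}\Big)\qquad\text{for}\qquad\beta=\frac1{\|A\|}\sqrt{\frac{\nu_f}{\ell}}. \tag{1.8}$$
In scenarios 1 and 2 this is $O(\kappa_A\sqrt{\kappa_f})$. In scenarios 3 and 4 it is
$$O\Big(1+\frac{\|A\|}{s}\sqrt{\max\{L_f,L_g\}/\nu_f}\Big),$$
where $s$ is the smallest nonzero singular value of $[A,B]$. No rank assumption is needed for this last bound.

### 1.5. Notation

We write $\langle v,v'\rangle_S=v^TSv'$ and $\|v\|_S^2=\langle v,v\rangle_S$, and $\operatorname{dist}_M$ is the distance in the seminorm $\|\cdot\|_M$. We use $1/\infty=0$, $1/0=\infty$ and $\inf\emptyset=\infty$.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma$ and on the number $\vartheta$ in Assumption 2. We have not tried to optimize them.

### 1.6. Assumptions

**Assumption 1.** The set $U^*$ of points with $K^T\lambda^*\in\partial F(w^*)$ and $Kw^*=b$ is nonempty. The subproblems of Algorithm 1 have solutions from every starting point.

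The second requirement does not follow from the first; see [3].

**Assumption 2.** $Q\succeq0$, $\hat P\succeq0$, and one of the following holds:

- (I) $0<\gamma<2$ and $\beta A^TA\preceq\vartheta^2(2-\gamma)\hat P$ for some $\vartheta\in[0,1)$;
- (II) $P\succeq0$ and $0<\gamma<(1+\sqrt5)/2$.

Case (I) contains condition (2.12) of [6] and allows an indefinite $P$. Case (II) contains the case $P=0$ of [6]. In both cases $\beta A^TA\preceq2\hat P$.

### 1.7. Organization

Section 2 proves three estimates that hold for every convex problem. Section 3 proves (1.6) and the results in Table 1.1. Section 4 treats two standard models, and Section 5 concludes.

## 2. Global estimates

Assumptions 1 and 2 are in force from now on. For $k\ge1$, let
$$r^k=Kw^k-b,\qquad \Delta x^k=x^k-x^{k-1},\qquad \Delta w^k=w^k-w^{k-1},\qquad \Delta_k=\|u^k-u^{k-1}\|_G,$$
and
$$\tilde\lambda^k=\lambda^{k-1}-\beta r^k+\beta A\Delta x^k,\qquad \tilde u^k=(w^k,\tilde\lambda^k).$$
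The optimality conditions of the subproblems and the multiplier update read
$$s^k:=K^T\tilde\lambda^k-M\Delta w^k\in\partial F(w^k),\qquad \lambda^{k-1}-\lambda^k=\tau r^k. \tag{2.1}$$
Thus $\Delta_k^2=\|\Delta w^k\|_M^2+\tau\|r^k\|^2$. Since $\tilde\lambda^k-\lambda^k=(\gamma-1)\beta r^k+\beta A\Delta x^k$ and $\beta A^TA\preceq2\hat P$,
$$\|\tilde u^k-u^k\|_G\le C\Delta_k. \tag{2.2}$$

For any $u=(w,\lambda)$, define
$$D_k(u)=\langle\tilde\lambda^k-\lambda,r^k\rangle-\langle\Delta w^k,w^k-w\rangle_M .$$
By (2.1) and convexity,
$$D_k(u)=\langle s^k,w^k-w\rangle-\langle\lambda,r^k\rangle+\langle\tilde\lambda^k,Kw-b\rangle\ \ge\ \mathcal L(w^k,\lambda)-\mathcal L(w,\tilde\lambda^k). \tag{2.3}$$
In particular, $D_k(u^*)\ge0$ for $u^*\in U^*$.

### 2.1. The energy inequality

The next lemma is essentially known [6, 8]. We prove it because we need it for an arbitrary comparison point.

**Lemma 2.1.** *There are a constant $\eta>0$, depending only on $\gamma$ and $\vartheta$, and numbers $0\le\xi_k\le C\Delta_k^2$, independent of $u$, such that $V_k(u):=\|u^k-u\|_G^2+\xi_k$ satisfies, for every $u$,*
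$$V_{k-1}(u)-V_k(u)\ge2D_k(u)+\eta\Delta_k^2\qquad(k\ge2), \tag{2.4}$$
$$V_1(u)+\Delta_1^2\le C\big(\|u^0-u\|_G^2+\max\{0,-D_1(u)\}\big). \tag{2.5}$$

*Proof.* Expanding the squares gives
$$\|u^{k-1}-u\|_G^2-\|u^k-u\|_G^2=2D_k(u)+h_k, \tag{2.6}$$
where
$$h_k=(2-\gamma)\beta\|r^k\|^2-2\beta\langle r^k,A\Delta x^k\rangle+\|\Delta w^k\|_M^2 .$$

In case (I),
$$2\beta|\langle r^k,A\Delta x^k\rangle|\le\vartheta\big((2-\gamma)\beta\|r^k\|^2+\|\Delta x^k\|_{\hat P}^2\big).$$
Hence $h_k\ge\eta\Delta_k^2$ for all $k\ge1$, and both claims hold with $\xi_k=0$.

In case (II), the first block of $s^k$ is $A^T(\lambda^{k-1}-\beta r^k)-P\Delta x^k\in\partial f(x^k)$. For $k\ge2$, monotonicity of $\partial f$ between $x^{k-1}$ and $x^k$, together with $P\succeq0$, yields
$$-2\beta\langle r^k,A\Delta x^k\rangle\ge2(\gamma-1)\beta\langle r^{k-1},A\Delta x^k\rangle+\|\Delta x^k\|_P^2-\|\Delta x^{k-1}\|_P^2 .$$
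Let $\rho$ be the midpoint of the nonempty interval $((\gamma-1)^2,2-\gamma)$, and set $\xi_k=\rho\beta\|r^k\|^2+\|\Delta x^k\|_P^2$. Young's inequality and $\beta A^TA\preceq\hat P$ give
$$h_k+\xi_{k-1}-\xi_k\ge(2-\gamma-\rho)\beta\|r^k\|^2+\Big(1-\frac{(\gamma-1)^2}\rho\Big)\|\Delta w^k\|_M^2\ge\eta\Delta_k^2 .$$
This proves (2.4).

For (2.5), note that $w^1$, $r^1$ and $D_1(u)$ do not depend on $\gamma$. With $\gamma$ replaced by $1$, we have $h_1\ge\beta\|r^1-A\Delta x^1\|^2\ge0$, so (2.6) gives
$$\|w^1-w\|_M^2+\tfrac1\beta\|\lambda^0-\beta r^1-\lambda\|^2\le\|w^0-w\|_M^2+\tfrac1\beta\|\lambda^0-\lambda\|^2-2D_1(u).$$
Therefore $\|w^1-w\|_M^2$ and $\beta\|r^1\|^2$ are bounded by the right-hand side of (2.5). The triangle inequality finishes the proof. ∎

For $k\ge1$, put
$$v_k=\inf_{u^*\in U^*}V_k(u^*)=\operatorname{err}(u^k)^2+\xi_k .$$
By Lemma 2.1 and (2.2), the sequence $v_k$ is nonincreasing, and for every $u^*\in U^*$,
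$$v_1\le C\operatorname{err}(u^0)^2,\qquad \|\tilde u^k-u^*\|_G\le C\|u^0-u^*\|_G. \tag{2.7}$$

### 2.2. Averages over a window

Fix $u^*\in U^*$ and define the convex function
$$\hat F(z)=F(w^*+z)-F^*-\langle\lambda^*,Kz\rangle .$$
It is nonnegative and vanishes at $0$. In terms of $\hat F$,
$$\begin{aligned}
\Phi_t(w)&=\hat F(w-w^*)+\frac\tau{2t}\|Kw-b\|^2,\\
\Psi_t(\lambda)&=\sup_z\Big\{\langle\lambda-\lambda^*,Kz\rangle-\hat F(z)-\frac t2\|z\|_M^2\Big\}.
\end{aligned}\tag{2.8}$$
For $t\le1$ we have $\Phi_1\ge t\Phi_t$, so $p(1)\ge t\,p(t)$. It follows that
$$\sigma^2\le\delta\le\sigma. \tag{2.9}$$

The vector $\hat s^k=s^k-K^T\lambda^*$ lies in $\partial\hat F(w^k-w^*)$, and $D_k:=D_k(u^*)=\langle\hat s^k,w^k-w^*\rangle$. Put $b_k=\hat F(w^k-w^*)$ and $a_k=D_k-b_k$. The subgradient inequality says that
$$\langle\hat s^j,z\rangle\le a_j+\hat F(z)\quad\text{for all }z. \tag{2.10}$$
Taking $z=0$ shows that $a_j\ge0$. Also $b_k\ge0$ and $a_k+b_k=D_k$.

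In the next two lemmas, $i\ge0$ and $N\ge1$. Sums run over $k=i+1,\dots,i+N$, and
$$\bar u=(\bar w,\bar\lambda)=\frac1N\sum\tilde u^k .$$

**Lemma 2.2.** *For every $t>0$,*
$$\Phi_t(\bar w)+\Psi_t(\bar\lambda)\le\frac1N\sum D_k+\frac{\|u^{i+N}-u^i\|_G^2}{2tN^2}.$$

*Proof.* By (2.1),
$$K\bar w-b=\frac{\lambda^i-\lambda^{i+N}}{\tau N},\qquad K^T(\bar\lambda-\lambda^*)=\frac1N\sum\hat s^k+\frac{M(w^{i+N}-w^i)}N .$$
The first identity and the convexity of $\hat F$ give
$$\Phi_t(\bar w)\le\frac1N\sum b_k+\frac{\|\lambda^{i+N}-\lambda^i\|^2}{2t\tau N^2}.$$
The second identity, (2.10) and Young's inequality give
$$\Psi_t(\bar\lambda)\le\frac1N\sum a_k+\frac{\|w^{i+N}-w^i\|_M^2}{2tN^2}.$$
Add the two bounds. ∎

### 2.3. Balance of the primal and dual errors

**Lemma 2.3.** *Let*
$$E_p=\frac1N\sum\|w^k-w^*\|_M^2,\qquad E_d=\frac1{\tau N}\sum\|\tilde\lambda^k-\lambda^*\|^2 .$$
*Suppose that $u^i$, and all $u^k$ and $\tilde u^k$ in the window, lie within $G$-distance $R$ of $u^*$. Suppose also that $\Delta_k+\|\tilde u^k-u^k\|_G\le H$ in the window. Then*
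$$|E_p-E_d|\le\sum D_k+RH+2R\|\bar u-u^*\|_G. \tag{2.11}$$

*Proof.* Shift the index and translate the variables so that $i=0$ and $u^*=0$. By (2.1) and (2.10) with $z=w^k$, for all $1\le j,k\le N$,
$$\frac1\tau\langle\tilde\lambda^j,\lambda^{k-1}-\lambda^k\rangle-\langle w^j-w^{j-1},w^k\rangle_M\le a_j+b_k. \tag{2.12}$$

Sum (2.12) over the pairs with $j\le k$. The first term telescopes in $k$ and the second in $j$. Each $a_j$ and each $b_k$ occurs at most $N$ times. Hence
$$\frac1\tau\sum_j\langle\tilde\lambda^j,\lambda^{j-1}-\lambda^N\rangle-\sum_k\langle w^k-w^0,w^k\rangle_M\le N\sum D_k .$$
After division by $N$, this reads
$$E_d-E_p\le\sum D_k+\frac1{\tau N}\sum\langle\tilde\lambda^k,\tilde\lambda^k-\lambda^{k-1}\rangle+\frac1\tau\langle\bar\lambda,\lambda^N\rangle-\langle\bar w,w^0\rangle_M .$$

Summing (2.12) over the pairs with $k\le j$ gives instead
$$\frac1\tau\sum_j\langle\tilde\lambda^j,\lambda^0-\lambda^j\rangle-\sum_k\langle w^N-w^{k-1},w^k\rangle_M\le N\sum D_k ,$$
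that is,
$$E_p-E_d\le\sum D_k+\frac1N\sum\big\langle\tilde u^k,(\Delta w^k,\lambda^k-\tilde\lambda^k)\big\rangle_G-\frac1\tau\langle\bar\lambda,\lambda^0\rangle+\langle\bar w,w^N\rangle_M .$$

In each of the two bounds, the second term on the right is at most $RH$. Each of the last two terms is at most $R\|\bar u\|_G$. ∎

## 3. Global linear convergence

### 3.1. Linear convergence in the G-seminorm

The proof is by contradiction. If the error hardly decreases over a long window, then little is dissipated there. The averaged iterate is then close to a solution, and Lemma 2.3 forces the primal and dual errors to be nearly equal. But growth on one side makes one of them small, so both are small.

**Theorem 3.1.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies*
$$\operatorname{err}(u^k)^2\le v_k\le C\exp(-c\,\delta k)\operatorname{err}(u^0)^2\qquad(k\ge1).$$
*In particular, $T\le C/\delta$.*

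*Proof.* For $\delta=0$, use (2.7). Otherwise let $t=\delta/2$. By (1.5) and the monotonicity of $p$ and $d$,
$$p(t)\ge t,\qquad d(t)\ge t,\qquad\max\{p(1),d(1)\}\ge t. \tag{3.1}$$
Let $\epsilon\in(0,\frac12)$ and $N=\lceil\epsilon^{-1/2}/t\rceil$. We claim that, if $\epsilon$ is a small enough constant depending only on $\gamma$ and $\vartheta$, then
$$v_{i+N}\le(1-\epsilon)v_i\qquad\text{for all }i\ge1. \tag{3.2}$$
Since $\delta\le1$, the theorem follows from (3.2), (2.7) and the monotonicity of $v_k$. In Steps 1–4, the constants $C$ do not depend on $\epsilon$.

*Step 1: the window.* Suppose that (3.2) fails for some $i$. Then $v:=v_i>0$. Choose $u^*\in U^*$ with $V_i(u^*)\le(1+\epsilon)v$. For $i\le k\le i+N$,
$$(1-\epsilon)v\le v_k\le V_k(u^*)\le(1+\epsilon)v .$$
Summing (2.4) over the window gives
$$\sum(2D_k+\eta\Delta_k^2)\le2\epsilon v. \tag{3.3}$$
By (2.2), Lemma 2.3 applies with $R=C\sqrt v$ and $H=C\sqrt{\epsilon v}$. Moreover, $\xi_k\le C\epsilon v$ in the window, and
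$$\|\tilde u^k-u^*\|_G^2\ge V_k(u^*)-\xi_k-2RH .$$
Therefore
$$E_p+E_d\ge(1-C\sqrt\epsilon)v. \tag{3.4}$$

*Step 2: the nearest solutions stay close to $u^*$.* Pass to the quotient by $\ker G$, which is a Euclidean space with inner product $\langle\cdot,\cdot\rangle_G$. Let $\Pi$ be the projection onto the closure of the image of $U^*$. This set is convex and is a product, so $\Pi$ acts separately on the primal and dual parts. The projection inequality gives
$$\|\Pi u^k-u^*\|_G^2\le\|u^k-u^*\|_G^2-\operatorname{err}(u^k)^2=V_k(u^*)-v_k\le2\epsilon v .$$
Since $\Pi$ is nonexpansive, the vectors $\pi^k:=\Pi\tilde u^k-u^*$ satisfy
$$\|\pi^k\|_G\le C\sqrt{\epsilon v}. \tag{3.5}$$

*Step 3: the average is close to $u^*$.* By (3.1), Lemma 2.2 and (3.3),
$$\frac t2\operatorname{err}(\bar u)^2\le\frac{\epsilon v}N+\frac{2R^2}{tN^2}.$$
Since $tN\ge\epsilon^{-1/2}$, we get $\operatorname{err}(\bar u)^2\le C\epsilon v$.

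Put $q=\Pi\bar u-u^*$ and $z^k=\tilde u^k-u^*$. Then $\|q\|_G\le R$. The projection inequality $\langle z^k-\pi^k,q-\pi^k\rangle_G\le0$ and (3.5) imply
$$\langle z^k,q\rangle_G\le\langle z^k+q,\pi^k\rangle_G\le C\sqrt\epsilon\,v .$$
Average this over $k$ and use the projection inequality at $\bar u$:
$$\|q\|_G^2\le\langle\bar u-u^*,q\rangle_G\le C\sqrt\epsilon\,v .$$
Thus $\|\bar u-u^*\|_G\le\operatorname{err}(\bar u)+\|q\|_G\le C\epsilon^{1/4}\sqrt v$. Lemma 2.3 now yields
$$|E_p-E_d|\le C\epsilon^{1/4}v. \tag{3.6}$$

*Step 4: one of the two errors is small.* Lemma 2.2, for a window of length one and smoothing parameter $1$, gives
$$\Phi_1(w^k)+\Psi_1(\tilde\lambda^k)\le D_k+\tfrac12\Delta_k^2 .$$
Both terms on the left are nonnegative. If $p(1)\ge t$, then (3.3) gives
$$\frac1N\sum\operatorname{dist}_M^2(w^k,W^*)\le\frac{C\epsilon v}{tN}\le C\epsilon v .$$
Together with (3.5), this shows that $E_p\le C\epsilon v$. If instead $d(1)\ge t$, the same reasoning shows that $E_d\le C\epsilon v$.

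In either case, (3.6) gives $E_p+E_d\le C\epsilon^{1/4}v$. This contradicts (3.4) for small $\epsilon$, and (3.2) follows. ∎

**Remark 1.** The proof uses (1.4) only at the points $\tilde u^k$ and their averages. These have error at most $C\operatorname{err}(u^0)$. So, for a given run, it is enough to have (1.4) on that neighborhood of $U^*$.

### 3.2. A lower bound for every problem

**Theorem 3.2.** *Under Assumptions 1 and 2, there is a constant $c_0\in(0,1]$, depending only on $\gamma$ and $\vartheta$, with the following property. If $T<\infty$, then $p(t)\ge t$ and $d(t)\ge t$ for $0<t\le c_0/T$. In particular, $T\ge c_0/\sigma$.*

*Proof.* Fix $u^0$, $u^*\in U^*$ and $t>0$, and suppose that $\Gamma=\Phi_t(w^0)+\Psi_t(\lambda^0)$ is finite. By (2.3), (1.3) and (2.7), for every $k\ge1$,
$$\begin{aligned}
-D_k(u^0)&\le\mathcal L(w^0,\tilde\lambda^k)-\mathcal L(w^k,\lambda^0)\\
&\le\Gamma+\tfrac t2\|\tilde u^k-u^*\|_G^2\le\Gamma+Ct\|u^0-u^*\|_G^2 .
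\end{aligned}$$
Lemma 2.1 with $u=u^0$ therefore gives
$$\|u^T-u^0\|_G^2\le CT\big(\Gamma+t\|u^0-u^*\|_G^2\big).$$
On the other hand,
$$\|u^T-u^0\|_G\ge\operatorname{err}(u^0)-\operatorname{err}(u^T)\ge\tfrac12\operatorname{err}(u^0).$$
So there is a constant $C_1\ge1$ such that
$$\operatorname{err}(u^0)^2\le C_1T\big(\Gamma+t\|u^0-u^*\|_G^2\big).$$
This is also true when $\Gamma=\infty$. Let $c_0=1/(2C_1)$ and $t\le c_0/T$.

Take $u^0=(w,\lambda^*)$. Then $\Gamma=\Phi_t(w)$, which does not depend on $w^*$. Taking the infimum over $w^*\in W^*$ gives
$$\operatorname{dist}_M^2(w,W^*)\le C_1T\,\Phi_t(w)+\tfrac12\operatorname{dist}_M^2(w,W^*).$$
Hence $\Phi_t(w)\ge t\operatorname{dist}_M^2(w,W^*)$, and $p(t)\ge t$.

Next take $u^0=(w^*,\lambda)$. Then $\Gamma=\Psi_t(\lambda)$, which does not depend on $\lambda^*$. The infimum over $\lambda^*\in\Lambda^*$ gives $d(t)\ge t$ in the same way. ∎

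### 3.3. Explicit formulas for the rate

Fix $A,B$ with $K\ne0$, and fix the parameters of the algorithm. Fix also $0\le\nu_f\le L_f$ and $0\le\nu_g\le L_g$, with $\nu_f,\nu_g<\infty$ and $L_f,L_g\in(0,\infty]$.

Let $\mathcal F$ be the class of problems (1.1) satisfying Assumption 1 in which $f$ is $\nu_f$-strongly convex with $L_f$-Lipschitz gradient, and likewise for $g$. The value $L=\infty$ imposes no differentiability. Let $T_{\mathcal F}$ be the supremum of $T$ over $\mathcal F$. Define
$$\begin{aligned}
p_{\mathcal F}(t)&=\inf_{\|w\|_M=1}\Big\{\nu_f\|x\|^2+\nu_g\|y\|^2+\frac\tau t\|Kw\|^2\Big\},\\
d_{\mathcal F}(t)&=\tau\min_{\lambda\in\operatorname{ran}K,\ \|\lambda\|=1}\lambda^TS_t\lambda,\\
S_t&=A(L_fI+t\hat P)^{-1}A^T+B(L_gI+tQ)^{-1}B^T .
\end{aligned}\tag{3.7}$$
A term with $L=\infty$ is zero. Define $\sigma_{\mathcal F}$ and $\delta_{\mathcal F}$ from these functions by (1.5). Note that $\sigma_{\mathcal F}\le\tau\ell$, because $d_{\mathcal F}(t)\le\tau\ell$.

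**Theorem 3.3.** *Under Assumption 2, $c/\sigma_{\mathcal F}\le T_{\mathcal F}\le C/\delta_{\mathcal F}$.*

*Proof.* By Theorems 3.1 and 3.2, it suffices to show that $p_{\mathcal F}(t)$ and $d_{\mathcal F}(t)$ are the infima of $p(t)$ and $d(t)$ over $\mathcal F$.

For $z=(z_x,z_y)$, let $q_\nu(z)=\nu_f\|z_x\|^2+\nu_g\|z_y\|^2$. Define $q_L$ likewise, with $\infty\cdot0=0$. Every problem in $\mathcal F$ satisfies $\frac12q_\nu\le\hat F\le\frac12q_L$. By (2.8), the left inequality gives $p(t)\ge p_{\mathcal F}(t)$. The right inequality gives
$$\Psi_t(\lambda)\ge\tfrac12(\lambda-\lambda^*)^TS_t(\lambda-\lambda^*).$$
The matrix $S_t$ vanishes on $\ker K^T$, and $\Lambda^*+\ker K^T=\Lambda^*$. Hence $d(t)\ge d_{\mathcal F}(t)$.

Conversely, take $b=0$, $f=\frac{\omega_f}2\|x\|^2$ and $g=\frac{\omega_g}2\|y\|^2$, where $\omega_f\in[\nu_f,L_f]$ and $\omega_g\in[\nu_g,L_g]$ are positive and finite. This problem lies in $\mathcal F$, and $U^*=\{0\}\times\ker K^T$. Its constants $p(t),d(t)$ are given by (3.7) with both $\nu$ and $L$ replaced by $\omega$. Let $\omega\downarrow\nu$ to approach $p_{\mathcal F}(t)$, and let $\omega\uparrow L$ to approach $d_{\mathcal F}(t)$. ∎

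**Corollary 3.4.** *Under Assumption 2,*
$$T_{\mathcal F}\le C/\min\{1,\ p_{\mathcal F}(1),\ \tau\ell\}.$$
*Moreover, $T_{\mathcal F}<\infty$ if and only if both of the following hold:*

1. *$Mw=0$ for every $w\in\ker K$ with $\nu_fx=0$ and $\nu_gy=0$;*
2. *the columns of those blocks $A,B$ whose constant $L$ is finite span $\operatorname{ran}K$.*

*Proof.* Let $t=\min\{1,p_{\mathcal F}(1),\tau\ell\}$, and suppose that $t>0$. Then
$$t\|z\|_M^2\le q_L(z)+\tau\|Kz\|^2\quad\text{for all }z .$$
The matrix $S_0=AA^T/L_f+BB^T/L_g$ maps $\operatorname{ran}K$ onto itself, and its eigenvalues there are at least $\ell$. Given a unit vector $\lambda\in\operatorname{ran}K$, solve $S_0\zeta=\lambda$ in $\operatorname{ran}K$ and set $z=(A^T\zeta/L_f,\,B^T\zeta/L_g)$. Then $Kz=\lambda$ and $q_L(z)\le1/\ell$. Consequently,
$$\lambda^TS_t\lambda\ge\sup_{\theta>0}\big\{2\theta-\theta^2\big(q_L(z)+t\|z\|_M^2\big)\big\}\ge\frac1{2/\ell+\tau}.$$
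Thus $d_{\mathcal F}(t)\ge t/3$. Since also $p_{\mathcal F}(1)\ge t$, we obtain $\delta_{\mathcal F}\ge t/3$, which proves the bound.

Conditions 1 and 2 say that $p_{\mathcal F}(1)>0$ and $\ell>0$, so they are sufficient. If $T_{\mathcal F}<\infty$, then $\sigma_{\mathcal F}>0$. This forces $\ell>0$ and $p_{\mathcal F}(1)\ge\sigma_{\mathcal F}^2>0$. ∎

### 3.4. Cases in which the order is exact

**Theorem 3.5.** *Let Assumption 2 hold.*

*(a) If $P=0$ and $L_g=\infty$, then $T_{\mathcal F}=\Theta(1/\sigma_{\mathcal F})$.*

*(b) If $\hat P=\alpha I$ with $\alpha>0$, $Q=0$, $\nu_g=0$, and $Ax\in\operatorname{ran}B$ for some $x\ne0$, then*
$$T_{\mathcal F}=\Theta\big(1/\min\{1,\nu_f/\alpha,\tau\ell\}\big).$$

*Proof.* (a) We may assume that $\sigma_{\mathcal F}>0$. Then $L_f<\infty$ and $\operatorname{ran}A=\operatorname{ran}K$. Let $a$ be the smallest nonzero singular value of $A$, so that $\ell=a^2/L_f$. Then
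$$d_{\mathcal F}(1)=\frac{\tau a^2}{L_f+\beta a^2}\ge\tfrac12\min\{\tau\ell,\gamma\}\ge c\,\sigma_{\mathcal F}.$$
Apply Theorem 3.3.

(b) Here $p_{\mathcal F}(t)=\nu_f/\alpha$ for all $t$, because the infimum is attained on $\ker K$. So $\sigma_{\mathcal F}\le\min\{1,\nu_f/\alpha,\tau\ell\}$. Apply Theorem 3.3 and Corollary 3.4. ∎

Part (a) covers scenarios 1 and 2 of [6] with an exact $x$-step, for every $B$ and $Q$. The next theorem covers all choices of the four constants. When $\hat P=\alpha I$, put
$$\mu_1=\frac{\nu_f}\alpha,\qquad L_1=\frac{L_f}\alpha,\qquad\mu_2=\frac\tau{L_g},\qquad L_2=\frac\tau{\nu_g},$$
$$k_1=\frac{\tau\lambda_{\min}(A^TA)}\alpha,\qquad k_2=\frac{\tau\lambda_{\min}(AA^T)}\alpha,\qquad k_0=\min\{k_1,k_2\}.$$

**Theorem 3.6.** *Let $B=-I$, $Q=0$ and $\hat P=\alpha I$ with $\alpha>0$, and let Assumption 2 hold. For every matrix $A$, we have $T_{\mathcal F}=\Theta(1/\delta_*)$, where*
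$$\delta_*=\min\Big\{1,\ \ \mu_1+\frac{k_1}{L_2},\ \ \mu_2+\frac{k_2}{L_1},\ \ \mu_1+\mu_2+k_0\Big\}. \tag{3.8}$$

*Proof.* Minimizing over $y$ in the first line of (3.7), and evaluating the second line, gives
$$p_{\mathcal F}(t)=\mu_1+\frac{k_1}{L_2+t},\qquad d_{\mathcal F}(t)=\mu_2+\frac{k_2}{L_1+t}.$$

*Upper bound.* Suppose that $\delta_*>0$. If $L_2\ge\delta_*/3$, then
$$p_{\mathcal F}(\delta_*)\ge\tfrac14(\mu_1+k_1/L_2)\ge\delta_*/4 .$$
Otherwise $\mu_2\le L_2<\delta_*/3$. Then $\mu_1+k_0\ge2\delta_*/3$ and $L_2+\delta_*\le4/3$, so $p_{\mathcal F}(\delta_*)\ge\delta_*/2$. By symmetry, $d_{\mathcal F}(\delta_*)\ge\delta_*/4$. Therefore $\sigma_{\mathcal F}\ge\delta_*/4$.

If $L_2\le1$, then $p_{\mathcal F}(1)+d_{\mathcal F}(1)\ge\mu_1+\mu_2+k_0/2\ge\delta_*/2$. If $L_2>1$, then $p_{\mathcal F}(1)\ge\frac12(\mu_1+k_1/L_2)\ge\delta_*/2$. Hence $\delta_{\mathcal F}\ge\delta_*/4$, and Theorem 3.3 applies.

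*Lower bound.* Each of the first three entries of (3.8) is at least $\sigma_{\mathcal F}$. If $k_0=0$, then the second or the third entry is at most the fourth, and Theorem 3.3 finishes the proof.

Suppose that $k_0>0$. Then $A$ is invertible, and $k_0=\tau a^2/\alpha$, where $a$ is its smallest singular value. Take $b=0$, $f=\frac{\nu_f}2\|x\|^2$ and $g=\frac{L_g}2\|y\|^2$. If $L_g=\infty$, let $g$ be the indicator of $\{0\}$. The only KKT point is $0$.

Restrict $x$ and $\lambda$ to a pair of singular directions for $a$. With $\theta=(1+\beta/L_g)^{-1}$, the iteration on this invariant plane is
$$\tilde\lambda=\theta(\lambda-\beta ax),\qquad x^+=\frac{\alpha x+a\tilde\lambda}{\alpha+\nu_f},\qquad\lambda^+=\lambda-\mu_2\tilde\lambda-\tau ax^+ . \tag{3.9}$$
The determinant of this linear map is
$$\frac{1-\theta(\mu_2+k_0/\gamma)}{1+\mu_1}.$$
Let $s=\mu_1+\mu_2+k_0/\gamma$. If $s\ge1$, then $T\ge1\ge1/s$. If $s<1$, the determinant is at least $1-s$. When $T$ is finite, the $T$th power of the map has norm at most $\frac12$ in the metric $G$. Hence
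$$1-Ts\le(1-s)^T\le\tfrac14 .$$
In all cases $T\ge3/(4s)\ge c/(\mu_1+\mu_2+k_0)$. ∎

**Remark 2 (sharpness of Theorem 3.1).** Take the scalar example (3.9) with $\alpha=\beta=\gamma=1$, $L_g=\infty$, $0<a\le1$ and $a^2\le\nu_f\le a$. Then
$$p(t)=\nu_f+a^2/t,\qquad d(t)=a^2/(\nu_f+t).$$
So $\sigma=\Theta(a)$ and $\delta=\Theta(\nu_f)$, while the determinant argument gives $T\ge c/\nu_f$. The bound $T\le C/\delta$ is therefore attained, up to constants, over the whole range (2.9). In particular, $\delta$ cannot be replaced by $\sigma$ in general.

### 3.5. Q-linear and R-linear convergent quantities

For comparison, we record what the one-step argument of [6] gives in our notation.

**Proposition 3.7.** *Let $\delta_1=\min\{1,p(1),d(1)\}$. Then $(1+c\,\delta_1)v_k\le v_{k-1}$ for $k\ge2$.*

*Proof.* Lemma 2.2 with $N=t=1$ gives $\delta_1\operatorname{err}(\tilde u^k)^2\le2D_k+\Delta_k^2$. By (2.2), $v_k\le2\operatorname{err}(\tilde u^k)^2+C\Delta_k^2$. Hence (2.4) gives $\delta_1v_k\le C(V_{k-1}(u^*)-v_k)$. Take the infimum over $u^*$. ∎

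The faster rate of Theorem 3.1 passes to the individual variables.

**Proposition 3.8.** *Consider a problem in $\mathcal F$, and let conditions 1 and 2 of Corollary 3.4 hold. Then $Mw^k$, $Ax^k$, $By^k$ and $\lambda^k$ converge R-linearly, with factor $\exp(-c\,\delta)$, to their values at a KKT point. The same holds for $x^k$ if $\nu_f>0$ or $\hat P\succ0$. It holds for $y^k$ if $\nu_g>0$, or $Q\succ0$, or $B$ has full column rank.*

*Proof.* By condition 1, $Mw^*$ is the same for all solutions. So Theorem 3.1 covers $Mw^k$, and then also $Ax^k$, since $\beta A^TA\preceq2\hat P$.

By (2.4), $\eta\Delta_k^2\le v_{k-1}$ for $k\ge2$. This covers $r^k$, and hence $By^k$. It also shows that $\lambda^k$ converges R-linearly, and the limit lies in the closed set $\Lambda^*$.

Finally, a strongly convex block of $w^*$ is unique, and
$$\nu_f\|x^k-x^*\|^2+\nu_g\|y^k-y^*\|^2\le D_k\le\tfrac12V_{k-1}(u^*).$$
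Take the infimum over $u^*$. The remaining cases are immediate. ∎

## 4. Applications

In this section, $0<\nu_f\le L_f<\infty$ and $\kappa_f=L_f/\nu_f$. The function $g$ is an arbitrary closed proper convex function, subject to Assumption 1. Thus $\nu_g=0$ and $L_g=\infty$. We fix $\gamma<(1+\sqrt5)/2$. For a matrix of full rank, $\kappa$ denotes the ratio of its extreme nonzero singular values.

### 4.1. A regularizer composed with a linear map

Consider $\min f(x)+g(Ax)$, where $A$ has full row rank and smallest singular value $a$. Use $B=-I$, $Q=0$ and $\hat P=\alpha I$, so that no linear system is solved. Theorem 3.6 gives
$$T_{\mathcal F}=\Theta\Big(\max\Big\{1,\ \frac\alpha{\nu_f},\ \frac{L_f}{\tau a^2}\Big\}\Big).$$
Assumption 2 implies $\beta\|A\|^2\le2\alpha$, so the product of the last two entries is at least $\kappa_A^2\kappa_f/(2\gamma)$. The choice
$$\alpha=\beta\|A\|^2,\qquad\beta=\frac{\sqrt{\nu_fL_f}}{a\|A\|}$$
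attains this order. The best worst-case halving time is therefore
$$\Theta(\kappa_A\sqrt{\kappa_f}).$$
This is the order that [12] obtains with exact subproblems.

No inequality of the form (1.2) can give this result when $\kappa_A\gg\sqrt{\kappa_f}$. To see this, take $f=\frac{\nu_f}2\|x\|^2$, and let $g$ be the indicator of $\{0\}$. Start with $x^0=0$ and with $\lambda^0\neq0$ in a singular direction for $a$. Then
$$\lambda^1=\Big(1-\frac{\tau a^2}{\alpha+\nu_f}\Big)\lambda^0,\qquad\text{so}\qquad\operatorname{err}(u^1)\ge\Big(1-\frac4{\kappa_A^2}\Big)\operatorname{err}(u^0).$$
For $\kappa_A\ge3$, this forces $\delta_0=O(\kappa_A^{-2})$ in (1.2), for every admissible $\alpha$ and $\beta$. When $\kappa_f$ is bounded, our bound thus takes the square root of the best iteration count that (1.2) can certify.

### 4.2. Convex regularization

Consider $\min f(b-By)+g(y)$, where $B$ has full column rank and smallest singular value $a$. Use $A=I$, $P=0$ and the prox-linear choice $Q=\alpha I-\beta B^TB$ with $\alpha\ge\beta\|B\|^2$.

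From $By=Kw-x$ and $\beta\le\alpha/a^2$, we get
$$\|w\|_M^2\le\frac{3\alpha}{a^2}\big(\|x\|^2+\|Kw\|^2\big).$$
This gives a lower bound on $p_{\mathcal F}$. Testing with $w=(-By,y)$, where $y$ is a singular vector for $a$, gives an upper bound. Altogether,
$$\frac{a^2}{3\alpha}\min\Big\{\nu_f,\frac\tau t\Big\}\le p_{\mathcal F}(t)\le\frac{\nu_fa^2}\alpha,\qquad d_{\mathcal F}(t)=\frac\tau{L_f+t\beta}.$$
For all choices of $\alpha$ and $\beta$, it follows that
$$\sigma_{\mathcal F}^2\le\frac{\nu_fa^2}\alpha\cdot\frac\tau{L_f}\le\frac\gamma{\kappa_B^2\kappa_f}.$$

Now take $\alpha=\beta\|B\|^2$, $\beta=\sqrt{\nu_fL_f}/\kappa_B$ and $t=1/(\kappa_B\sqrt{\kappa_f})$. Then
$$p_{\mathcal F}(t)\ge\tfrac13\min\{1,\gamma\}\,t,\qquad d_{\mathcal F}(t)\ge d_{\mathcal F}(1)\ge\gamma t/2 .$$
So $\delta_{\mathcal F}\ge ct$. By Theorem 3.3, the best worst-case halving time is $\Theta(\kappa_B\sqrt{\kappa_f})$. Here the dual constant supplies the one-sided growth, whereas in Section 4.1 the primal constant does.

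## 5. Conclusions

We have bounded the halving time of the generalized ADM between $c/\sigma$ and $C/\min\{\sigma,p(1)+d(1)\}$ for every convex problem satisfying Assumption 1 and all parameters satisfying Assumption 2. The bounds give the exact worst-case order in the last three rows of Table 1.1. They also show that the method can be faster, by an unbounded factor, than any one-step contraction in the $G$-seminorm indicates.

Two questions remain open. For general $A,B,P,Q$, the two bounds differ when $p(1)+d(1)\ll\sigma$, and we do not determine the exact order there. Also, the constants produced by the proof of Theorem 3.1 are large, and the best ones are unknown.
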